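\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\def\NN{\mathbb N}
\def\RR{\mathbb R}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\cF{\mathcal F}
\def\E{\mathrm E}
\def\PP{\mathrm P}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Excess Risk Bound for\\
Deep ReLU Classification of Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Zhou and Huo
that a deep ReLU network fitted with the Hinge loss classifies Gaussian mixture
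data on $\RR^d$ with excess risk $O(n^{-(q+1)/(q+2)}(\log n)^4)$, where $q$ is the
noise exponent. We keep their hypothesis space, tuning parameters and
assumptions. The main observation is that one block of their network can
approximate $e^{-t}+t$. This function is nearly affine around $t=1/2$, nearly
quadratic around $t=0$, and contains the exponential, so a single choice of block
performs every step in the evaluation of a Gaussian density. No approximation of
general products, high powers or power series is needed. The proof also lowers
the logarithmic factor to $(\log n)^{3(q+1)/(q+2)}$.
\end{abstract}

\section{Introduction}

This paper concerns binary classification by neural networks when each class is
a finite mixture of Gaussian distributions on $\RR^d$, that is, under a Gaussian
Mixture Model (GMM). The quality of a function $f:\RR^d\to\RR$ is measured by its
excess risk $R(\sgn f)-R(f_c)$, where $R(g)=\PP(g(X)\ne Y)$ and $f_c$ is the Bayes
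classifier.

\citet{ZH} designed a space $\cH$ of deep ReLU networks for this problem. Their
main result (Theorem~3; all numbering refers to the arXiv version) is about the
minimizer $f_z$ of the empirical Hinge risk over $\cH$ on $n$ observations. Under a
noise condition with exponent $q$, it states that with probability at least
$1-\delta$,
\begin{equation}\label{eq:ZH}
R(\sgn f_z)-R(f_c)\le\varepsilon(f_z)-\varepsilon(f_c)
\le C\log\Big(\frac2\delta\Big)(\log n)^4\,n^{-\frac{q+1}{q+2}},
\end{equation}
where $\varepsilon$ is the Hinge risk and $C$ does not depend on $n$ or $\delta$. We
prove this theorem using only elementary calculus, Markov's inequality and the
Gaussian tail bound.

\subsection{Related Work}

The only earlier argument for \eqref{eq:ZH} that we know is that of \citet{ZH}. It
starts from the squaring network of \citet{Ya}, builds products, then a tree of
monomials, and then a Taylor polynomial of degree $2^\ell$ for the exponential.
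The statistical part uses separate perturbation estimates for three kinds of gate
and two concentration inequalities. Table~\ref{tab} compares the two proofs.

Two steps of the arXiv argument also need repair. Their approximation theorem
(Theorem~1) assumes $2^\ell\ge(R_2^2de)^2$ for a scaling parameter $R_2$. It is
applied with $R_2^2$ proportional to $\ell2^\ell$, so this assumption fails for
large $n$. In addition, the final calculation bounds $a^{q/(q+1)}$ by $a$ for an
approximation error $a<1$. Neither step occurs below, and we obtain the theorem
with its original parameters. We have not checked whether these steps were
changed in the journal version.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & \citet{ZH} & This paper\\ \hline\hline
Approximation & squares, products, $2^\ell$ monomials, & one block for $e^{-t}+t$\\
 & Taylor series, Stirling's formula & \\ \hline
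Covering number & estimates for each kind of gate & one induction over neurons\\ \hline
Concentration & ratio and Bernstein inequalities & one exponential moment\\ \hline
Logarithmic factor & $(\log n)^4$ & $(\log n)^{3(q+1)/(q+2)}$\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs. The estimator is the same.}\label{tab}
\end{table}

Our block draws on known ideas. Evaluating an exponential by driving its argument
to zero while updating two registers is the principle of the CORDIC algorithms
\citep{Vo,Wa}. Repeated folding by ReLU layers is familiar from \citet{Te} and
\citet{Ya}. \citet{Hu} approximates the pair $(e^x,e^{-x})$ by folding and
unfolding, with a width that grows with the number of folds. \citet{Da} realize
matrix cascades at fixed width and linear depth by using continuous selectors. In
that line of work, \citet{GB} combine a fold with a conditional swap of two
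registers, which is the mechanism closest to ours, and \citet{Ga} keeps the
weights bounded by scaling down and restoring the scale in later layers. The
space $\cH$ requires width five, parameters in $[-4,4]$ and a prescribed depth, so
we give a direct construction. Extracting the identity and the square from one
smooth function by finite differences is also a classical device; see \citet{Pi}.

The statistical half is a streamlined form of standard arguments. These are the
comparison inequality of \citet{Zh}, the variance bound under the noise condition
of \citet{Ts}, and covering by a grid of parameters as in \citet{SH}. All three
appear in \citet{ZH}, as does the splitting of $\RR^d$ into a cube and a Gaussian
tail. More general oracle inequalities are given by \citet{ZSZ}. We prove the
versions we use.

\subsection{Our Contributions}
\begin{enumerate}
\item Theorem~\ref{thm:gate} approximates $e^{-t}+t$ on the whole half-line by a ReLU
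network of width five with bounded parameters. The error is exponentially small
in the depth.
\item Theorem~\ref{thm:main} deduces \eqref{eq:ZH}, with smaller powers of $\log n$ and
$\log(2/\delta)$. It holds whether or not the gates of the network share their
weights.
\end{enumerate}
Section~\ref{sec:form} fixes the model, and Section~\ref{sec:I} states
Theorem~\ref{thm:gate}. Section~\ref{sec:meth} recalls the space $\cH$, and
Section~\ref{sec:II} states Theorem~\ref{thm:main}. The proofs occupy
Sections~\ref{sec:pfgate} and~\ref{sec:pfmain}, except for a routine covering estimate
in the Appendix. Section~\ref{sec:concl} concludes.

\section{Problem Formulations}\label{sec:form}

\subsection{Gaussian mixtures and their classifiers}

The pair $(X,Y)$ is generated by choosing $j\in\{1,\dots,K\}$ with probability
$\pi_j$, drawing $X\sim\mathcal N(\mu_j,\Sigma_j)$, and letting $Y\in\{-1,1\}$ be the
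class to which component $j$ belongs. The matrices $\Sigma_j$ are positive
definite. Let $\tilde\sigma$ and $\sigma^*$ be the smallest and largest of all their
eigenvalues, and let $\mu^*=\max_j\|\mu_j\|$. Put
\[
u_j(x)=\tfrac12\big\|\Sigma_j^{-1/2}(x-\mu_j)\big\|^2,\qquad
D=\sum_{j=1}^K\beta_je^{-u_j},\qquad B=\sum_{j=1}^K|\beta_j|,
\]
where $\beta_j=\pm\pi_j((2\pi)^d\det\Sigma_j)^{-1/2}$ carries the sign of the class.
Then $X$ has density $p=\sum_j|\beta_j|e^{-u_j}\le B$, the regression function is
$f_\rho(x)=\E[Y\mid X=x]=D(x)/p(x)$, and $f_c=\sgn D$. We set $\sgn0=1$.

The Hinge risk is $\varepsilon(f)=\E\max\{0,1-Yf(X)\}$. Its empirical version on an
i.i.d.\ sample $z=\{(x_i,y_i)\}_{i=1}^n$ is denoted by $\varepsilon_z(f)$. If $|f|\le1$,
the loss is $1-Yf(X)$, and hence
\begin{equation}\label{eq:excess}
\cE(f):=\varepsilon(f)-\varepsilon(f_c)=\E\big[|f-f_c|\,|f_\rho|\big]
=\int_{\RR^d}|f-f_c|\,|D|\,dx\le2 .
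\end{equation}
Since $|f-f_c|\ge1$ wherever $\sgn f\ne f_c$, we also have
\begin{equation}\label{eq:compare}
R(\sgn f)-R(f_c)=\int_{\{\sgn f\ne f_c\}}|D|\,dx\le\cE(f).
\end{equation}

\subsection{The noise condition}

\begin{assumption}\label{as}
There are $q>0$ and $c_0>0$ such that $\PP(|D(X)|\le t)\le c_0t^q$ for all $t>0$.
\end{assumption}

Because $|D|\le B|f_\rho|$, this implies the usual Tsybakov condition
\begin{equation}\label{eq:tsy}
\PP(|f_\rho(X)|\le t)\le c_1t^q\quad\text{for all }t>0,\qquad\text{with }c_1=c_0B^q .
\end{equation}

\subsection{ReLU networks of width five}

Let $\sigma(t)=\max\{t,0\}$, applied coordinatewise. A \emph{block} of depth $m$ is a
function of one real variable of the form
\[
F(t)=a\cdot\sigma\big(W^{(m)}\cdots\sigma(W^{(1)}t+b^{(1)})\cdots+b^{(m)}\big),
\]
with five neurons in each of its $m$ hidden layers and with all entries of
$a,W^{(i)},b^{(i)}$ in $[-4,4]$. We write $\cF_m$ for the set of these blocks.
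\citet{ZH} call them squaring gates, but their parameters are all trainable.

\section{Main Results I: Approximation by a Single Block}\label{sec:I}

Throughout the paper,
\[
\psi(t)=e^{-t}+t,\qquad t\ge0 .
\]

\begin{theorem}\label{thm:gate}
Let $L,m\in\NN$ with $m\ge5L$, and let $0<A\le2^L$. There is $F\in\cF_m$ such that
\[
|F(t)-A\psi(t)|\le6AL2^{-L}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The function $\psi$ is $1$-Lipschitz. We choose it because, with
$\kappa=\psi'(\frac12)=1-e^{-1/2}$,
\begin{equation}\label{eq:three}
\psi\Big(\frac{1+r}2\Big)-\psi\Big(\frac{1-r}2\Big)=\kappa r+O(r^2),\qquad
\psi(t)-1=\frac{t^2}2+O(t^3),\qquad \psi(t)-t=e^{-t}
\end{equation}
for $|r|\le1$ and $t\ge0$. Thus one block can pass on a linear form, square it,
and exponentiate a sum of such squares.

\section{Methodology}\label{sec:meth}

This section recalls the architecture of \citet[Section~4]{ZH}.

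\subsection{Product gates, the tree and the truncation}

A \emph{product gate} is a function
\begin{equation}\label{eq:Phi}
\Phi(u,v)=F\Big(\frac{|u+v|}2\Big)-F\Big(\frac{|u-v|}2\Big),\qquad F\in\cF_m .
\end{equation}
Whatever $F$ is, $\Phi(0,v)=0$ and $\Phi(v,v)=F(|v|)-F(0)$. The binary-tree network
with $\ell$ levels computes $h_1,\dots,h_{2^\ell}$, where
\[
h_1(u)=u,\qquad h_{2^j+i}(u)=\Phi\big(h_{2^j}(u),h_i(u)\big)
\quad(0\le j<\ell,\ 1\le i\le2^j).
\]
In particular $h_2(u)=\Phi(u,u)$. The truncation unit is the fixed function
\[
\Psi_b(x)=\sigma\Big(\sum_{i=1}^dT_b(x_i)-(d-1)\Big),\qquad
T_b(t)=\min\{1,\sigma(b+1-|t|)\}.
\]
It takes values in $[0,1]$, equals $1$ on $[-b,b]^d$, and vanishes outside
$(-b-1,b+1)^d$. The output unit is $\sigma_\lambda(u)=\max\{-1,\min\{1,u/\lambda\}\}$.

\subsection{The hypothesis space}

\begin{definition}\label{def:H}
Given $m,\ell,b,\lambda,C_K^0,C_K^1,C_K$, the space $\cH$ consists of the functions
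\[
f(x)=\sigma_\lambda\Big(\gamma+\sum_{j=1}^K\sum_{k=1}^{2^\ell}c_{k,j}\,h_k(U_j(x))\Big),
\qquad |\gamma|,\,|c_{k,j}|\le C_K,
\]
where
\[
U_j=\frac1d\sum_{i=1}^d\Phi(v_{i,j},v_{i,j}),\qquad v_{i,j}=\Phi(\Psi_b,r_{i,j}),
\]
and each $r_{i,j}:\RR^d\to\RR$ is affine with $\|\nabla r_{i,j}\|\le C_K^0$ and
$|r_{i,j}(0)|\le C_K^1$.
\end{definition}

The network contains $2dK+K(2^\ell-1)$ product gates. Definition~1 of \citet{ZH}
lists one set of block parameters, whereas their Appendix~C.4 counts parameters
separately for different gates. We cover both readings: $\cH$ may be the space in
which all gates \eqref{eq:Phi} use a common $F$, or the space in which each has its
own. In both cases the parameter set is compact and $f(x)$ is continuous in the
parameters, so $\varepsilon_z$ has a minimizer in $\cH$.

\section{Main Results II: The Excess Risk Bound}\label{sec:II}

We use the tuning of \citet[Theorem~3]{ZH}. Fix constants
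\[
C_K^0\ge\sqrt{d/\tilde\sigma},\quad C_K^1\ge\mu^*/\sqrt{\tilde\sigma},\quad
c_2\ge B,\quad c_3\ge4d^2(C_K^0+C_K^1)^2,\quad
c_q'=\frac{q\log2}{\frac1{16\sigma^*}+c_3q}.
\]
Let $\ell$ be the least integer with $\ell2^{\ell-1}\ge(16\sigma^*/c_q')\log n$, and put
\begin{equation}\label{eq:tuning}
m=\ell2^{\ell-1},\qquad b=\sqrt{c_q'm},\qquad C_K=c_2e^{c_3b^2},\qquad\lambda=n^{-1/q}.
\end{equation}
Their further parameter $R_2$ enters the definition of $\cH$ only through a lower
bound on $C_K$, and we do not need it.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as} holds. Let $n\ge3$ and $0<\delta<1$, and let $f_z$ minimize
$\varepsilon_z$ over $\cH$ with the parameters \eqref{eq:tuning}. With probability at
least $1-\delta$,
\[
R(\sgn f_z)-R(f_c)\le\varepsilon(f_z)-\varepsilon(f_c)
\le C\left(\frac{(\log n)^3+\log(2/\delta)}n\right)^{\frac{q+1}{q+2}},
\]
where $C$ is independent of $n$ and $\delta$.
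\end{theorem}

The numerator lies between $1$ and $3\log(2/\delta)(\log n)^3$, so
Theorem~\ref{thm:main} implies \eqref{eq:ZH}.

\begin{remark}
The proof uses Assumption~\ref{as} only through its consequence \eqref{eq:tsy}.
Assumption~\ref{as} itself can hold only for $q\le1$. Indeed, $q>1$ would make
$\E[1/|D(X)|]$ finite, whereas this expectation equals
$\int p/|D|\,dx\ge\int_{\RR^d}dx=\infty$.
\end{remark}

\section{Proof of Theorem \ref{thm:gate}: Folding the Exponential}\label{sec:pfgate}

The expression $Pe^s+Qe^{-s}$ is unchanged if we reverse the sign of $s$ and swap
$P$ with $Q$. A translation of $s$ can be compensated by rescaling $P$ and $Q$.
These two moves halve the range of $s$, and when $s$ is close to $0$ the expression
is close to $P+Q$. If $P$ and $Q$ are very small, ReLU units perform the swap
exactly except when $s$ is also very small, and then the swap hardly matters.

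\subsection{The recursion}

Let $\epsilon=2^{-L}$ and $w_k=L2^{-k}$. Given $t\ge0$, start from $s_0=\sigma(L-t)$,
$P_0=\epsilon$, $Q_0=0$, and define for $0\le k<L$
\begin{align*}
s_{k+1}&=|s_k|-w_{k+1},\\
P_{k+1}&=\sigma\big(P_k-\sigma(-s_k)\big)+\sigma\big(Q_k-\sigma(s_k)\big),\\
Q_{k+1}&=e^{-w_k}(P_k+Q_k-P_{k+1}).
\end{align*}
If $P_k,Q_k\ge0$, then $0\le P_{k+1}\le P_k+Q_k$. By induction, therefore,
\[
|s_k|\le w_k,\qquad P_k\ge0,\qquad Q_k\ge0,\qquad P_k+Q_k\le\epsilon .
\]
Define $J_k$ by the first line below. The second line follows by substituting the
recursion and using $w_k=2w_{k+1}$:
\begin{align*}
J_k&=e^{-w_k}\big(P_ke^{s_k}+Q_ke^{-s_k}\big),\\
J_{k+1}&=e^{-w_k}\big(P_{k+1}e^{|s_k|}+(P_k+Q_k-P_{k+1})e^{-|s_k|}\big).
\end{align*}
If $s_k\ge\epsilon$, then $P_{k+1}=P_k$. If $s_k\le-\epsilon$, then $P_{k+1}=Q_k$. In both
cases $J_{k+1}=J_k$. If $|s_k|<\epsilon$, both brackets lie between
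$(P_k+Q_k)e^{-\epsilon}$ and $(P_k+Q_k)e^{\epsilon}$. So in every case
\[
|J_{k+1}-J_k|\le\epsilon(e^\epsilon-e^{-\epsilon})\le3\epsilon^2 .
\]
At the start, $J_0=\epsilon e^{-\min\{t,L\}}$ is within $\epsilon e^{-L}\le\epsilon^2$ of
$\epsilon e^{-t}$. At the end, the exponents $\pm s_L-w_L$ lie in $[-2L\epsilon,0]$, so
$J_L$ is within $2L\epsilon^2$ of $P_L+Q_L$. Adding the errors gives
\begin{equation}\label{eq:fold}
|P_L+Q_L-\epsilon e^{-t}|\le(1+3L+2L)\epsilon^2\le6L\epsilon^2 .
\end{equation}
Hence $F(t)=(A/\epsilon)(P_L+Q_L+\epsilon t)$ satisfies $|F(t)-A\psi(t)|\le6AL\epsilon$.

\subsection{Realization by a block}

Let layer $1$ hold $(s_0,P_0,Q_0,t)$; unused neurons are set to zero. For
$0\le k<L$, let layers $2k+2$ and $2k+3$ hold
\[
\begin{bmatrix}\sigma(s_k)\\ \sigma(-s_k)\\ P_k\\ Q_k\\ t\end{bmatrix}
\longrightarrow
\begin{bmatrix}\sigma(s_k)+\sigma(-s_k)\\ \sigma(P_k-\sigma(-s_k))\\
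\sigma(Q_k-\sigma(s_k))\\ P_k+Q_k\\ t\end{bmatrix}.
\]
The quantities $s_{k+1},P_{k+1},Q_{k+1}$ are affine functions of the second column.
Let layer $2L+2$ hold $P_L+Q_L+\epsilon t$. Since $\sigma$ fixes nonnegative numbers,
each layer is $\sigma$ applied to an affine function of the preceding one. The
weights lie in $[-1,1]$ and the biases in $[-L,L]$.

Now divide the weights of layer $1$, and all the biases, by $L$. By positive
homogeneity of $\sigma$ this divides every neuron by $L$, and all parameters then
lie in $[-1,1]$. To obtain $F$ we must multiply the nonnegative neuron in layer
$2L+2$ by $AL/\epsilon\le8^L$. The remaining layers and the outer weight provide
$m-2L-1\ge2L$ multiplications. Taking their factors equal makes each factor at
most $\sqrt8<4$. Thus $F$ is realized on $[0,\infty)$ by a block in $\cF_m$.\qed

\section{Proof of Theorem \ref{thm:main}: Generalization Analysis}\label{sec:pfmain}

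Constants in $O(\cdot)$ may depend on the mixture, on $q$ and $c_0$, and on the
constants fixed in Section~\ref{sec:II}. They do not depend on $n$, $\delta$ or $x$.

\subsection{Sizes of the parameters}

We have $c_3\ge4/\tilde\sigma\ge4/\sigma^*$ and $c_q'\le(\log2)/c_3$. The inequality
$m\ge(16\sigma^*/c_q')\log n$ therefore gives
\begin{equation}\label{eq:lower}
m\ge64\log_2n,\qquad b^2\ge16\sigma^*\log n,\qquad C_K\ge Bn^{64}.
\end{equation}
In particular $\ell\ge2$, so $m\le4(\ell-1)2^{\ell-2}<(64\sigma^*/c_q')\log n$ by the
minimality of $\ell$. Consequently
\begin{equation}\label{eq:upper}
m+b^2+\log(1+C_K)+\log(1/\lambda)=O(\log n).
\end{equation}

\subsection{Upper bound of the estimation error}

A \emph{net} is a finite subset of $\cH$ that contains, for each $f\in\cH$, a
function $f'$ with $\sup_{\RR^d}|f-f'|\le1/n$. The following estimate is proved in
the Appendix.

\begin{proposition}\label{prop:net}
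The space $\cH$ has a net of cardinality $N$ with $\log N=O((\log n)^3)$.
\end{proposition}

\begin{lemma}\label{lem:est}
Let $H=\log(2N/\delta)$. With probability at least $1-\delta$,
\[
\cE(f_z)\le3\inf_{f\in\cH}\cE(f)+4\Delta+\frac{10}n,\qquad\text{where }
\Delta=(c_1+4)\Big(\frac Hn\Big)^{\frac{q+1}{q+2}} .
\]
\end{lemma}

\begin{proof}
Since $\cE\le2$, we may assume $H\le n$. Put $s=\frac14(H/n)^{1/(q+2)}\le\frac14$. For
$f\in\cH$ let $g=Y(f_c(X)-f(X))$. Then $|g|\le2$, the mean of $g$ is $\cE(f)$, and its
sample mean is $\cE_z(f):=\varepsilon_z(f)-\varepsilon_z(f_c)$. Pointwise,
\[
g^2=|f-f_c|^2\le4\cdot\mathbf 1\{|f_\rho|\le4s\}+\frac1{2s}|f-f_c|\,|f_\rho| .
\]
By \eqref{eq:excess} and \eqref{eq:tsy}, this gives
$s\,\E g^2\le c_1(4s)^{q+1}+\frac12\cE(f)$.

Since $e^a\le1+a+a^2$ for $|a|\le1$, we have
$\E e^{\pm sg}\le\exp(\pm s\cE(f)+s^2\E g^2)$. By independence and Markov's
inequality, outside an event of probability at most $2e^{-H}=\delta/N$,
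\[
|\cE_z(f)-\cE(f)|\le s\,\E g^2+\frac H{ns}\le\tfrac12\cE(f)+\Delta .
\]
With probability at least $1-\delta$, this holds for every member of the net.
Replacing $f$ by its neighbor in the net changes $\cE$ and $\cE_z$ by at most $1/n$.
On the same event, then, $|\cE_z(f)-\cE(f)|\le\frac12\cE(f)+\Delta'$ for every
$f\in\cH$, where $\Delta'=\Delta+\frac5{2n}$. Since $f_z$ minimizes $\cE_z$,
\[
\tfrac12\cE(f_z)\le\cE_z(f_z)+\Delta'\le\cE_z(f)+\Delta'\le\tfrac32\cE(f)+2\Delta'
\qquad\text{for all }f\in\cH.\qedhere
\]
\end{proof}

\subsection{Upper bound of the approximation error}

\begin{lemma}\label{lem:app}
There is $f_\cH\in\cH$, using the same block in all gates, with $\cE(f_\cH)=O(1/n)$.
\end{lemma}

\begin{proof}
Since $\cE\le2$, we may assume that $n$ is large enough for $\kappa n^6\ge\sqrt d$ and
$b\ge2\mu^*$. Apply Theorem~\ref{thm:gate} with $L=\lceil9\log_2n\rceil$ and $A=n^4$;
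the condition $m\ge5L$ follows from \eqref{eq:lower}. We obtain $F\in\cF_m$ with
\begin{equation}\label{eq:F}
F(t)=n^4\psi(t)+O(n^{-4})\qquad\text{uniformly in }t\ge0 .
\end{equation}
Use this $F$ in every gate. Let $\xi_{i,j}(x)$ be the $i$-th coordinate of
$\Sigma_j^{-1/2}(x-\mu_j)$, and take
\[
r_{i,j}=\frac{\sqrt d}{\kappa n^6}\,\xi_{i,j}.
\]
This is admissible because $\|\nabla\xi_{i,j}\|\le1/\sqrt{\tilde\sigma}\le C_K^0$ and
$|\xi_{i,j}(0)|\le\mu^*/\sqrt{\tilde\sigma}\le C_K^1$.

Let $x\in[-b,b]^d$. Then $\Psi_b(x)=1$, and $\xi_{i,j}(x)=O(\sqrt{\log n})$ by
\eqref{eq:upper}. In particular we may assume $|r_{i,j}(x)|\le1$. Put
$\tau=n^{-2}(\log n)^{3/2}$. By \eqref{eq:F} and the first two formulas in
\eqref{eq:three},
\begin{align*}
v_{i,j}=\Phi(1,r_{i,j})&=\kappa n^4r_{i,j}+O\big(n^4r_{i,j}^2+n^{-4}\big)
=\sqrt d\,n^{-2}\xi_{i,j}+O(n^{-4}),\\
\Phi(v_{i,j},v_{i,j})&=\tfrac12n^4v_{i,j}^2+O\big(n^4|v_{i,j}|^3+n^{-4}\big)
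=\tfrac d2\,\xi_{i,j}^2+O(\tau).
\end{align*}
Averaging over $i$ gives $U_j=u_j+O(\tau)$. Since $u_j\ge0$ and $\psi$ is
$1$-Lipschitz, the third formula in \eqref{eq:three} gives
\[
G_j:=1-h_1(U_j)+n^{-4}h_2(U_j)=\psi(|U_j|)-U_j+O(n^{-8})=e^{-u_j}+O(\tau).
\]
Thus $\widetilde D=\sum_j\beta_jG_j$ satisfies $|\widetilde D-D|\le C'\tau$ on $[-b,b]^d$
for a constant $C'$.

Set $f_\cH=\sigma_\lambda(n^2\widetilde D)$. Its coefficients $\gamma,c_{1,j},c_{2,j}$ are
at most $Bn^2\le C_K$ in absolute value and the other $c_{k,j}$ vanish, so
$f_\cH\in\cH$. At a point of the cube where $|D|>C'\tau+n^{-2}$, the number
$n^2\widetilde D$ has the sign of $D$ and absolute value above $1\ge\lambda$, so
$f_\cH=f_c$ there. Hence $|f_\cH-f_c|\,|D|\le2(C'\tau+n^{-2})$ throughout the cube.
Outside the cube we use $|D|\le p$. By \eqref{eq:excess},
\[
\cE(f_\cH)\le2(C'\tau+n^{-2})(2b)^d+2\,\PP\big(X\notin[-b,b]^d\big).
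\]
The first term is $O(n^{-2}(\log n)^{(d+3)/2})=O(1/n)$. In each mixture component,
each coordinate of $X$ is Gaussian with mean in $[-b/2,b/2]$ and variance at most
$\sigma^*$. So the probability is at most $2de^{-b^2/(8\sigma^*)}\le2dn^{-2}$, by
\eqref{eq:lower}.
\end{proof}

\subsection{Combining the bounds}

By Proposition~\ref{prop:net}, $H=O((\log n)^3+\log(2/\delta))$. Inserting this and
Lemma~\ref{lem:app} into Lemma~\ref{lem:est} gives the bound on $\cE(f_z)$ in
Theorem~\ref{thm:main}; the terms of order $1/n$ are absorbed in the constant. The
bound on the excess risk then follows from \eqref{eq:compare}.\qed

\section{Conclusions}\label{sec:concl}

The excess risk bound of Zhou and Huo holds for their estimator and their tuning,
with a smaller logarithmic factor. It follows from one explicit block and a union
bound over a grid of parameters. The approximating network uses only the outputs
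$h_1$ and $h_2$ of each tree, so the higher levels of the tree enter the proof
only through the covering number.

\appendix
\section{Proof of Proposition \ref{prop:net}: Covering Number of $\cH$}

Write $f_\theta$ for the element of $\cH$ with parameter vector $\theta\in\RR^\nu$. A
block has at most $30m$ parameters, so $\nu=O(m2^\ell)$ under either reading of
Definition~\ref{def:H}. Where $\Psi_b=0$, all the $v_{i,j}$ vanish. Hence each
$f_\theta$ is constant on the complement of $(-b-1,b+1)^d$. That set includes the
boundary of the cube, so it suffices to compare functions on $[-b-1,b+1]^d$.

On this cube the inputs $1,x_1,\dots,x_d,\Psi_b(x)$ are bounded by $b+1$ and do not
depend on $\theta$. Each $h_k(U_j(x))$ is computed from them by a circuit of depth
at most $T=O(m\ell)$, since a path meets at most $\ell+2$ product gates. Every node
applies $\sigma$, the absolute value or the identity to a sum $\sum_ia_i\zeta_i$ of at
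most $d+6$ terms. Here each $\zeta_i$ is an input or an earlier node. Each $a_i$ is
a fixed number or a coordinate of $\theta$, and $|a_i|\le M:=\max\{4,C_K^0,C_K^1\}$.

Let $\Lambda=(d+6)M$, and let $\theta,\theta'$ be admissible with
$\|\theta-\theta'\|_\infty\le\eta$. The two values $\zeta,\zeta'$ of a node of depth at
most $k$ satisfy
\[
|\zeta|\le(b+1)\Lambda^k,\qquad|\zeta-\zeta'|\le k(b+1)\Lambda^k\eta .
\]
This follows by induction on $k$, because the three activations are $1$-Lipschitz
and vanish at $0$, and $|a_i\zeta_i-a_i'\zeta_i'|\le\eta|\zeta_i|+M|\zeta_i-\zeta_i'|$.
Passing through the final linear combination and $\sigma_\lambda$, we get
\[
\sup_{\RR^d}|f_\theta-f_{\theta'}|\le\Gamma\eta,\qquad
\Gamma=\lambda^{-1}(K2^\ell+1)(1+C_KT)(b+1)\Lambda^T .
\]
By \eqref{eq:lower} and \eqref{eq:upper}, $\log\Gamma=O(m\ell)$.

Let $M'=\max\{M,C_K\}$. Divide $[-M',M']^\nu$ into $\lceil2M'n\Gamma\rceil^\nu$ cubes of
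side at most $1/(n\Gamma)$, and choose one admissible $\theta$ from each cube that
contains one. The corresponding functions form a net. Since $\ell2^\ell=2m$,
\[
\log N\le\nu\log\lceil2M'n\Gamma\rceil=O(m2^\ell\cdot m\ell)=O(m^3)=O((\log n)^3).
\]
This proves the proposition.\qed

\begin{thebibliography}{99}\small

\bibitem[Daubechies et al.(2023)]{Da}
I.~Daubechies, R.~DeVore, N.~Dym, S.~Faigenbaum-Golovin, S.~Z. Kovalsky,
K.-C. Lin, J.~Park, G.~Petrova and B.~Sober.
Neural network approximation of refinable functions.
\emph{IEEE Trans. Inform. Theory} 69(1):482--495, 2023.

\bibitem[Gantumur(2026)]{Ga}
T.~Gantumur. Neural network realization of binary refinement iterates via a
two-chart atlas selector. arXiv:2608.02624, 2026.

\bibitem[Gantumur and Bolorkhuu(2026)]{GB}
T.~Gantumur and B.~Bolorkhuu. Exact ReLU realization of binary affine refinement
iterates via reflection folding and cone switching. arXiv:2609.11962, 2026.

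\bibitem[Huybrechs(2025)]{Hu}
D.~Huybrechs. On the algorithmic construction of deep ReLU networks.
arXiv:2506.19104, 2025.

\bibitem[Pinkus(1999)]{Pi}
A.~Pinkus. Approximation theory of the MLP model in neural networks.
\emph{Acta Numerica} 8:143--195, 1999.

\bibitem[Schmidt-Hieber(2020)]{SH}
J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU
activation function. \emph{Ann. Statist.} 48(4):1875--1897, 2020.

\bibitem[Telgarsky(2015)]{Te}
M.~Telgarsky. Representation benefits of deep feedforward networks.
arXiv:1509.08101, 2015.

\bibitem[Tsybakov(2004)]{Ts}
A.~B. Tsybakov. Optimal aggregation of classifiers in statistical learning.
\emph{Ann. Statist.} 32(1):135--166, 2004.

\bibitem[Volder(1959)]{Vo}
J.~E. Volder. The CORDIC trigonometric computing technique.
\emph{IRE Trans. Electronic Computers} EC-8(3):330--334, 1959.

\bibitem[Walther(1971)]{Wa}
J.~S. Walther. A unified algorithm for elementary functions.
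In \emph{AFIPS Spring Joint Computer Conference}, 379--385, 1971.

\bibitem[Yarotsky(2017)]{Ya}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks} 94:103--114, 2017.

\bibitem[Zhang(2004)]{Zh}
T.~Zhang. Statistical behavior and consistency of classification methods based on
convex risk minimization. \emph{Ann. Statist.} 32(1):56--85, 2004.

\bibitem[Zhang et al.(2025)]{ZSZ}
Z.~Zhang, L.~Shi and D.-X. Zhou. Optimal convergence rates of deep neural network
classifiers. arXiv:2506.14899, 2025.

\bibitem[Zhou and Huo(2023)]{ZH}
T.-Y. Zhou and X.~Huo. Classification of data generated by Gaussian mixture
models using deep ReLU networks. arXiv:2308.08030, 2023. Journal version:
\emph{J. Mach. Learn. Res.} 25(190):1--54, 2024.

\end{thebibliography}
\end{document}
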